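# Exact dominance thresholds for truncated linear estimators of a bounded multivariate normal mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X\sim N_p(\theta,I_p)$, with $\|\theta\|\le m$ and squared error loss. For every pair $(m,p)$, we determine which truncated linear estimators $\delta_a$, $0\le a<1$, dominate the maximum likelihood estimator. The dominating values of $a$ form an interval when $m$ is below a cutoff $m_p$, and there are none otherwise. This proves a conjecture of Kortbi and Marchand. The truncated linear minimax estimator dominates if and only if $m\le t_p$, for a second cutoff $t_p$. We prove that $t_p>\kappa p$ in every dimension, where $\kappa\approx0.5544$ is explicit and best possible. Earlier dominance results for this estimator covered radii of order $\sqrt p$. As $p\to\infty$, we have $t_p=\kappa p+O(1)$ and $m_p=\kappa_0p+O(1)$, with $\kappa_0\approx0.8170$.

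*AMS 2020 subject classifications.* 62C15, 62C20, 62F10, 62F30, 62H12.

*Keywords and phrases:* Bounded normal mean, dominance, truncated linear minimax, maximum likelihood, sign changes, Bessel function ratios.

## 1 Introduction

Suppose that $X\sim N_p(\theta,I_p)$, where $\theta$ lies in the ball $\Theta(m)=\{\theta:\|\theta\|\le m\}$ and $m>0$ is known. Estimators are compared through the risk $R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2$. Projecting $aX$ onto $\Theta(m)$ gives the truncated linear estimator
$$\delta_a(x)=(a\|x\|\wedge m)\frac{x}{\|x\|},\qquad 0\le a\le1 .$$
The choice $a=1$ is the maximum likelihood estimator $\delta_{\rm mle}$, and $a=m^2/(m^2+p)$ is the truncated linear minimax estimator $\delta_{\rm tlx}$.

Although $\delta_{\rm mle}$ attains the minimax rate on Euclidean balls (see [1]), it is inadmissible. Marchand and Perron [8] and Fourdrinier and Marchand [5] showed that large classes of estimators, including all $\delta_a$ with $a<1$, dominate it for $m$ up to a bound asymptotic to $\sqrt{p/3}$. For $p=1$, Dou and van Eeden [4] found the cutoff for $\delta_0$, and Marchand et al. [7] proved that $\delta_{\rm tlx}$ dominates when $m\le0.60936$. The closest work to ours is that of Kortbi and Marchand [6], whose results we cite with the numbering of the May 2011 version. Write
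$$C(m,p)=\{a\in[0,1):\delta_a\text{ dominates }\delta_{\rm mle}\}.$$

**Theorem 1.1** ([6]).

**(a)** *For fixed $d>0$ and $m=d\sqrt p$, the estimator $\delta_{\rm tlx}$ dominates $\delta_{\rm mle}$ for all sufficiently large $p$.*

**(b)** *Let $m_p$ be the smallest positive root of the function $H_p$ in (2.5) below. Then $m_p>\sqrt p$, and for $m<m_p$ the set $C(m,p)$ contains an interval with right endpoint $1$.*

Part (a) does not say how large $p$ must be, or how fast $m$ may grow. As for part (b), it was conjectured in [6] that $C(m,p)$ is empty for all $m>m_p$. We settle both matters.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $Q=1-\Phi$. Let $s_*\approx0.9019$ and $s_0\approx0.6120$ be the unique positive solutions of
$$D(s):=s^2-1+2(1+s^2)Q(s)-2s\phi(s)=0\qquad\text{and}\qquad 2sQ(s)=\phi(s),\tag{1.1}$$
respectively. Set $\kappa=1/(2s_*)$ and $\kappa_0=1/(2s_0)$.

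**Theorem 1.2.**

**(a)** *For every $p\ge1$, $C(m,p)$ is an interval $[a(m,p),1)$ if $m<m_p$, and is empty if $m\ge m_p$.*

**(b)** *For every $p\ge1$, there is $t_p\in(0,m_p)$ such that $\delta_{\rm tlx}$ dominates $\delta_{\rm mle}$ if and only if $m\le t_p$.*

**(c)** *For every $p\ge1$, we have $t_p>\kappa p$.*

**(d)** *As $p\to\infty$, $t_p=\kappa p+O(1)$ and $m_p=\kappa_0p+O(1)$. In particular, the constant in (c) cannot be increased.*

Thus $\delta_{\rm tlx}$ improves on $\delta_{\rm mle}$ whenever $m\le0.554\,p$, with no condition on the dimension.

We take from [6] the reduction to the boundary of $\Theta(m)$, and from [8] the conditional form of the risk. Section 2 then expresses the boundary risk difference through a single kernel, whose sign can be followed as $a$ or $m$ varies. Section 3.1 proves parts (a) to (c). Section 3.2 proves part (d) and gives finite-dimensional error bounds for the risk approximations of [6]. Section 4 concludes, and technical estimates are collected in the Appendix.

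## 2 An integral representation for the difference of risks

Put $\Delta_a^p(\lambda)=R(\theta,\delta_{\rm mle})-R(\theta,\delta_a)$ for $\|\theta\|=\lambda$. The following reduction rests on Stein's identity and Karlin's sign change theory.

**Lemma 2.1** ([6, Corollary 2.1]). *For $0\le a<1$, $\delta_a$ dominates $\delta_{\rm mle}$ if and only if $\Delta_a^p(m)\ge0$.*

Let $\rho_\nu=I_{\nu+1}/I_\nu$, where $I_\nu$ is the modified Bessel function. Throughout, we write
$$z=m^2,\quad T=z+p,\quad \beta=\frac{p+1}2,\quad \rho=\rho_{p/2},\quad \psi(y)=p-y\{1-\rho(y)\}.$$
The Bessel recurrence gives $y/\rho_{p/2-1}(y)=y+\psi(y)$. The next facts are of a standard kind, and a proof is included in the Appendix.

**Lemma 2.2.** *On $(0,\infty)$, $\rho$ is increasing with values in $(0,1)$, and $\psi$ decreases strictly from $p$ to $(p-1)/2$. Moreover,*
$$\rho(y)\le\frac y{y+\beta},\qquad \frac{p-1}{1+\rho(y)}\le\psi(y)\le\beta-1+\frac{\beta^2}{y+\sqrt{y^2+\beta^2}} .$$

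We also use the bounds of Amos [2], valid for $\nu\ge0$ and $y>0$:
$$\frac{y}{\nu+1+\sqrt{y^2+(\nu+1)^2}}\le\rho_\nu(y)\le\frac y{\nu+\sqrt{y^2+(\nu+2)^2}}.\tag{2.1}$$

Let $f$ and $F$ be the density and distribution function of $m\sqrt{\chi^2_{p+2}(z)}$, so that
$$f(y)=(y/z)^{p/2+1}e^{-(y^2+z^2)/(2z)}I_{p/2}(y),\qquad y>0 .$$
Primes on functions of $y$ denote derivatives in $y$. The differentiation rules for $I_\nu$ give
$$\frac{f'}f=\frac{1+\psi}y+1-\frac yz,\qquad(\rho f)'=\Big(1-\frac{y\rho}z\Big)f.\tag{2.2}$$
Our kernel is
$$K(y)=(T-y)F(y)-z\rho(y)f(y).\tag{2.3}$$
It satisfies $K(0)=0$ and, by (2.2), $K'=\psi f-F$.

**Lemma 2.3.** *For $a>0$, we have $\frac{\partial}{\partial a}\Delta_a^p(m)=-2aK(z/a)$. Consequently,*
$$\Delta_a^p(m)=2z^2\int_z^{z/a}\frac{K(y)}{y^3}\,dy,\qquad 0<a\le1.\tag{2.4}$$

**Proof.** Let $\|\theta\|=m$, and let $q$ be the density of $Y=\|X\|$. As in [8], $E_\theta(\theta'X/Y\mid Y)=m\rho_{p/2-1}(mY)$. Hence
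$$R(\theta,\delta_a)=m^2+E\big[(aY\wedge m)^2-2m(aY\wedge m)\rho_{p/2-1}(mY)\big].$$
With $y=mr$, the noncentral chi density satisfies $r\rho_{p/2-1}(mr)q(r)\,dr=mf(y)\,dy$, and therefore $r^2q(r)\,dr=\{y+\psi(y)\}f(y)\,dy$. It follows that
$$\frac{\partial}{\partial a}R(\theta,\delta_a)=2\int_0^{m/a}r\{ar-m\rho_{p/2-1}(mr)\}q(r)\,dr=2a\int_0^{z/a}\Big\{y+\psi(y)-\frac za\Big\}f(y)\,dy .$$
As a function of its upper limit, the last integral vanishes at $0$ and has derivative $\psi f-F$. It thus equals $K(z/a)$. Integrating in $a$ gives (2.4). □

Taking $a=1$ in this proof identifies the function $H_p$ of [6]:
$$H_p(m):=E\big[\{mY\rho_{p/2-1}(mY)-Y^2\}1_{\{Y<m\}}\big]=-K(z).\tag{2.5}$$

**Lemma 2.4.** *The function $J(y)=(T-y)\psi(y)-z\rho(y)$ is strictly decreasing on $(0,T]$, and*
$$(T-y)K'+K=fJ.\tag{2.6}$$
*There is $y_0\in(0,T)$ such that $K>0$ on $(0,y_0)$ and $K<0$ on $(y_0,\infty)$. Also, $J(z)>0$ implies $K(z)>0$.*

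**Proof.** The monotonicity follows from Lemma 2.2, and (2.6) follows from $K'=\psi f-F$. On $(0,T)$, (2.6) says that $K/(T-y)$ has derivative $fJ/(T-y)^2$. Since $J(0+)>0>J(T)$, this ratio first increases from $0$ and then decreases. It tends to $-\infty$ as $y\uparrow T$, because $K(T)<0$. For $y\ge T$, (2.3) shows that $K(y)<0$. Finally, if $J(z)>0$, the ratio increases on all of $(0,z]$. □

We next record how $K$ depends on the radius, writing $K(y;z)$ when needed.

**Lemma 2.5.** *With $L(y)=(3z-y)\psi(y)-pz$, we have $(\partial_y+\partial_z)K=fL/(2z)$.*

**Proof.** We have
$$\partial_zf=\Big(\frac{y^2}{2z^2}-\frac{p+2}{2z}-\frac12\Big)f,\qquad \partial_zF=-\frac12\Big(\frac yz+\rho\Big)f .$$
The first formula is immediate. The two sides of the second vanish at $y=0$ and, by (2.2), have the same derivative in $y$. Since $(\partial_y+\partial_z)(T-y)=0$, these formulas and (2.2) give
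$$\frac{(\partial_y+\partial_z)K}{f}=(T-y)\Big(1-\frac y{2z}-\frac\rho2\Big)+\rho\Big(\frac T2-\frac{y^2}{2z}\Big)-z+y\rho .$$
The right side equals $\{(T-y)(2z-y)-2z^2+y\rho(3z-y)\}/(2z)$. Substituting $y\rho=\psi-p+y$ turns it into $L/(2z)$. □

## 3 Exact risk comparisons

### 3.1 Fixed dimension

We begin with the whole class, and then turn to $\delta_{\rm tlx}$.

**Theorem 3.1.** *For every $p\ge1$, $H_p$ has exactly one positive root $m_p$.*

**(a)** *If $m<m_p$, then $C(m,p)=[a(m,p),1)$. Here $a(m,p)=0$ if $\Delta_0^p(m)\ge0$, and otherwise $a(m,p)$ is the unique root of $a\mapsto\Delta_a^p(m)$ in $(0,1)$.*

**(b)** *If $m\ge m_p$, then $\Delta_a^p(m)<0$ for all $a\in[0,1)$, so that $C(m,p)$ is empty.*

**Proof.** By Lemma 2.5,
$$\frac d{dz}K(z;z)=f(z)\{\psi(z)-p/2\}.$$
By Lemma 2.2, this derivative changes sign once, from positive to negative. Now $K(z;z)=pF(z)-z\rho(z)e^{-z}I_{p/2}(z)$ tends to $0$ as $z\to0$ and to $-\infty$ as $z\to\infty$. So it has a single root $m_p^2$, and is positive exactly when $m<m_p$. By (2.5), $m_p$ is the only positive root of $H_p$.

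By Lemmas 2.3 and 2.4, the continuous function $a\mapsto\Delta_a^p(m)$ increases strictly for $a<z/y_0$ and decreases strictly for $a>z/y_0$. It vanishes at $a=1$. Moreover, $z/y_0<1$ if and only if $K(z)>0$, that is, if and only if $m<m_p$. Both parts now follow from Lemma 2.1. □

Part (b) is the conjecture of [6]. It also shows that the endpoint $m=m_p$, which is included in the statement of [6, Theorem 3.2], must be left out.

For $\delta_{\rm tlx}$ we have $z/a=T$. By (2.4), dominance is therefore decided by the sign of
$$\Psi(z)=\int_z^{z+p}\frac{K(y;z)}{y^3}\,dy .$$
Integrating (2.6) by parts against $y^{-2}$ gives
$$2T\,\Psi(z)=\frac{pK(z)}{z^2}+\int_z^T\frac{fJ}{y^2}\,dy.\tag{3.1}$$
The following inequality links this identity to Lemma 2.5.

**Lemma 3.1.** *For all $p\ge1$, $z>0$ and $y\in[z,T]$, we have $TL(y)\le yJ(y)$.*

**Proof.** See the Appendix.

**Theorem 3.2.** *For every $p\ge1$, $\Psi$ has exactly one positive root $t_p^2$, and $t_p<m_p$. The estimator $\delta_{\rm tlx}$ dominates $\delta_{\rm mle}$ if and only if $m\le t_p$.*

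**Proof.** We show that $\Psi'(z)<0$ whenever $\Psi(z)=0$. Writing $\Psi(z)=\int_0^pK(z+v;z)(z+v)^{-3}dv$ and using Lemma 2.5, we get
$$\Psi'(z)=\frac1{2z}\int_z^T\frac{fL}{y^3}\,dy-3\int_z^T\frac K{y^4}\,dy .$$
If $\Psi(z)=0$, Lemma 2.4 forces $z<y_0<T$, and hence $K(z)>0$. Then
$$\int_z^T\frac K{y^4}\,dy=\int_z^T\frac K{y^3}\Big(\frac1y-\frac1{y_0}\Big)dy>0 .$$
By Lemma 3.1 and (3.1),
$$\int_z^T\frac{fL}{y^3}\,dy\le\frac1T\int_z^T\frac{fJ}{y^2}\,dy=-\frac{pK(z)}{Tz^2}<0 .$$
Thus $\Psi'(z)<0$. It follows that $\Psi$ has at most one root, and can only pass there from positive to negative values.

We have $\Psi(z)>0$ for small $z$, since all $\delta_a$ with $a<1$ dominate for small $m$ ([5], [8]) and $\Psi$ cannot vanish on an interval. We have $\Psi(m_p^2)<0$ by Theorem 3.1. The result follows from Lemma 2.1. □

To bound $t_p$ from below, it now suffices to check that $\Psi>0$ at one radius. We do so by a Gaussian comparison. Put
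$$s=\frac p{2m},\quad c=z+\frac p2,\quad B=\frac{K(z)}{zf(z)},\quad g(x)=e^{sx-x^2/2},\quad G=\int_0^{2s}g(x)\,dx .$$

**Lemma 3.2.** *Suppose that $z\ge0.3p^2$, and let $\hat J\le J$ be convex on $[z,T]$. Then $\Psi(z)>0$ if either $\hat J(c)>0$ or $2sB+G\hat J(c)/z>0$.*

**Proof.** Substitute $y=z+mx$ and set $\omega(x)=z^2f(y)/\{y^2f(z)\}$. By (3.1), $\Psi(z)$ has the sign of
$$\Sigma=2sB+\frac1z\int_0^{2s}\omega(x)J(z+mx)\,dx .$$
We have $\psi(z)\le p/2+1$. This follows from $\psi<p$ when $p\le2$, and from $\psi(z)\le\beta-1+\beta^2/(2z)$ when $p\ge3$. By (2.2),
$$(\log\omega)'(x)=\frac{m\{\psi(y)-1\}}y-x\le s-x .$$
So $\omega/g$ is nonincreasing and equals $1$ at $x=0$.

Let $\vartheta\in(0,1]$ be the value of $\omega/g$ at the point where $J(z+mx)$ changes sign, with $\vartheta=1$ if $J(z)\le0$. Then $(\omega-\vartheta g)J\ge0$ on $[0,2s]$. Hence
$$\Sigma\ge2sB+\vartheta E/z,\qquad\text{where } E=\int_0^{2s}g(x)J(z+mx)\,dx .$$
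Since $g$ is symmetric about $s$, Jensen's inequality gives $E\ge G\hat J(c)$.

If $E>0$, then $J(z)>0$, so that $B>0$ by Lemma 2.4, and $\Sigma>0$. If $E\le0$, then $\hat J(c)\le0$, so the second hypothesis is the one in force, and $\Sigma\ge2sB+E/z\ge2sB+G\hat J(c)/z>0$. □

Convex minorants are easy to produce. If $u\ge\rho$ is increasing and concave, then by Lemma 2.2
$$\hat J_u(y)=\frac{(p-1)(T-y)}{1+u(y)}-zu(y)\le J(y)\quad\text{on }[z,T].\tag{3.2}$$
This function is convex, because its first term is a product of nonnegative, nonincreasing convex functions.

We also need to locate $s_*$. We have $D(0)=0$, $D'(0)<0$ and $D''=2+4Q$. Hence $D$ has a unique positive root, and this root is simple. Since $D(0.90)\approx-0.0027$ and $D(0.91)\approx0.0115$,
$$0.90<s_*<0.91,\qquad\text{so that}\qquad 0.3<\kappa^2<5/16.\tag{3.3}$$

**Theorem 3.3.** *For every $p\ge1$, we have $t_p>\kappa p$.*

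**Proof.** **(i)** Let $p\le4$. By Theorem 3.2 and (3.3), it suffices to show that $\Psi(z)>0$ at $z=5p^2/16$.

For $p=1$, we have $\psi(y)\ge1-y$, and $\rho(y)\le y/3$ by (2.1). So we may take $\hat J(y)=(T-y)(1-y)-zy/3$, for which $\hat J(c)=7/768>0$.

For $p=2,3,4$, take in (3.2) the upper bound of (2.1), namely $u(y)=y/\{p/2+\sqrt{y^2+(p/2+2)^2}\}$. It is increasing and concave, and it gives the following values.

| $p$ | $z$ | $c$ | $u(c)$ | $\hat J_u(c)$ |
|---|---|---|---|---|
| 2 | 1.25 | 2.25 | $<0.474$ | $>0.08$ |
| 3 | 2.8125 | 4.3125 | $<0.612$ | $>0.13$ |
| 4 | 5 | 7 | $<0.696$ | $>0.05$ |

The first condition of Lemma 3.2 thus holds in all four cases.

**(ii)** Let $p\ge5$ and $m=\kappa p$, so that $s=s_*$. Put $\varepsilon=1/m$, and let $M=Q/\phi$ be the Mills ratio. With $u(y)=y/(y+\beta)$, Lemma 5.2 of the Appendix gives
$$B\ge2sM(s)-1-0.476\,\varepsilon,\qquad \hat J_u(c)/z\ge s^2-1+0.37\,\varepsilon .$$
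Since $G=\{1-2Q(s)\}/\phi(s)$, we have
$$2s\{2sM(s)-1\}+G(s^2-1)=D(s)/\phi(s)=0 .$$
By Jensen's inequality, $G/(2s)=\int_0^1e^{2s^2w(1-w)}dw\ge e^{s^2/3}>1.3$. Therefore
$$2sB+G\hat J_u(c)/z\ge2s\varepsilon\,(1.3\times0.37-0.476)>0,$$
and the second condition of Lemma 3.2 holds. □

**Example 1.** *For $p=100$, Theorem 3.3 guarantees that $\delta_{\rm tlx}$ dominates $\delta_{\rm mle}$ for all $m\le55.4$. The explicit sufficient condition of [6, Theorem 3.1(b)] requires $m<10$. For $p=9$, the numerical work in [6] found that $\delta_{\rm tlx}$ dominates at $m=5$ but not at $m=6$. By Theorem 3.2 this places $t_9$ in $[5,6)$, to be compared with $9\kappa\approx4.99$.*

### 3.2 Large dimension

We now let $m$ grow in proportion to $p$. The limits involve the function
$$\Gamma_s(x)=(2s-x)\Phi(x-s)-\phi(x-s).$$

**Lemma 3.3.** *Let $p\to\infty$ with $m=p/(2s)$. Uniformly for $s$ in compact subsets of $(0,\infty)$ and $x$ in compact subsets of $[0,\infty)$,*
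$$\frac{K(z+mx)}{zf(z)}=\frac{\Gamma_s(x)}{\phi(s)}+O(1/p).$$

**Proof.** For $y=z+mx$, Lemma 2.2 gives $\psi(y)=p/2+O(1)$, and hence $\rho(y)=1+O(1/p)$. By (2.2), $f(y)/f(z)=g(x)+O(1/p)$. Lemma 5.1 of the Appendix gives $F(z)/\{mf(z)\}=M(s)+O(1/p)$. As $g(x)=\phi(x-s)/\phi(s)$, it follows that
$$\frac{F(y)}{mf(z)}=\frac{\Phi(x-s)}{\phi(s)}+O(1/p).$$
Substitute these estimates in (2.3), with $T-y=m(2s-x)$. □

**Theorem 3.4.** *As $p\to\infty$:*

**(a)** *$t_p=\kappa p+O(1)$ and $m_p=\kappa_0p+O(1)$.*

**(b)** *If $p/(2m)\to s\in(s_0,\infty)$, then $m\{1-a(m,p)\}\to b(s)$, where $b(s)$ is the unique positive root of $b\mapsto\int_0^b\Gamma_s(x)\,dx$.*

**Proof.** Take $m=p/(2s)$ and $a=1/(1+b/m)$, so that $z/a=z+mb$. By (2.4) and Lemma 3.3, locally uniformly in $(s,b)$,
$$\frac{\phi(s)}{2mf(z)}\,\Delta_a^p(m)=\int_0^b\Gamma_s(x)\,dx+O(1/p).\tag{3.4}$$

**(a)** The estimator $\delta_{\rm tlx}$ corresponds to $b=2s$, and direct integration gives $2\int_0^{2s}\Gamma_s=D(s)$. Since $s_*$ is a simple root of $D$, Theorem 3.2 yields $p/(2t_p)=s_*+O(1/p)$.

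Likewise, $K(z)$ has the sign of $2sM(s)-1+O(1/p)$. The function $sM(s)=\int_0^\infty e^{-w-w^2/(2s^2)}dw$ increases from $0$ to $1$ with positive derivative. So $s_0$ is well defined, and Theorem 3.1 yields $p/(2m_p)=s_0+O(1/p)$.

**(b)** For $s>s_0$, we have $\Gamma_s(0)>0$. On $[0,2s)$, the derivative of $\Gamma_s(x)/(2s-x)$ has the sign of $s(2s-x)-1$. For $x\ge2s$, $\Gamma_s$ is negative, and it tends to $-\infty$. Hence $\Gamma_s$ changes sign once on $[0,\infty)$, and $\int_0^b\Gamma_s$ is positive for $0<b<b(s)$ and negative for $b>b(s)$. Now apply (3.4) and Theorem 3.1(a) at fixed values of $b$ on either side of $b(s)$. □

This completes the proof of Theorem 1.2.

We close with the size of the improvement. Define
$$r_a(\lambda)=\lambda^2+\gamma^2-\frac{2\gamma\lambda^2}{\sqrt{\lambda^2+p}},\qquad \gamma=m\wedge a\sqrt{\lambda^2+p}.$$
For $m=d\sqrt p$ and $\lambda/\sqrt p$ fixed, $1-r_a/r_1$ is the limiting relative gain found in [6, Theorem 3.5]. The planar description of shrinkage in Brown and Zhao [3] leads to an error bound that needs no relation between $m$ and $p$.

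**Proposition 3.1.** *For all $p$, $m$, $a\in[0,1]$ and $\|\theta\|=\lambda\le m$,*
$$\big|\sqrt{R(\theta,\delta_a)}-\sqrt{r_a(\lambda)}\big|\le a\sqrt2 .$$
*If $\eta=\{2(m^{-2}+p^{-1})\}^{1/2}<1$, then, with $a=m^2/(m^2+p)$,*
$$\left|\sqrt{\frac{R(\theta,\delta_{\rm tlx})}{R(\theta,\delta_{\rm mle})}}-\sqrt{\frac{r_a(\lambda)}{r_1(\lambda)}}\right|\le\frac{2\eta}{1-\eta}.$$

**Proof.** Take $\theta=\lambda e_1$. Let $W=(X_1,\|(X_2,\dots,X_p)\|)$ and $w=(\lambda,\sqrt p)$, and let $\Pi$ be the projection onto the disc of radius $m$. The loss of $\delta_a$ is $\|\Pi(aW)-(\lambda,0)\|^2$, and $r_a(\lambda)=\|\Pi(aw)-(\lambda,0)\|^2$.

From $E\chi_{p-1}\,E\chi_p=p-1$ and $E\chi_p\le\sqrt p$, we get $E\|W-w\|^2=2p-2\sqrt p\,E\chi_{p-1}\le2$. Since $\Pi$ is a contraction, Minkowski's inequality gives the first bound.

Put $V=m^2p/(m^2+p)=2/\eta^2$. For the minimax value of $a$, we have $r_a\le(1-a)^2\lambda^2+a^2p\le V$. On the other hand, $r_1=p$ if $\lambda^2+p\le m^2$, and $r_1\ge m^2p/(\lambda^2+p)$ otherwise. Thus $r_1\ge V$. The first ratio in the statement is therefore $(x+e_1)/(1+e_2)$, where $x=\sqrt{r_a/r_1}\le1$ and $|e_1|,|e_2|\le\eta$. The second bound follows. □

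## 4 Concluding remarks

In every dimension there are three ranges of the radius. For $m\le t_p$, $\delta_{\rm tlx}$ dominates $\delta_{\rm mle}$. For $t_p<m<m_p$, the dominating $\delta_a$ all shrink less than $\delta_{\rm tlx}$ does. For $m\ge m_p$, no $\delta_a$ with $a<1$ dominates. Both transitions occur at radii proportional to $p$, so they cannot be seen in the framework $m=d\sqrt p$.

Our arguments use the normal model with known variance, through (2.2) and Lemma 2.5. We have not addressed other spherically symmetric models, an unknown variance, or the questions on Bayes estimators raised in [6].

## 5 Appendix

### Proof of Lemma 2.2

By Poisson's integral for $I_{p/2}$, we have $\rho(y)=EU$, where $U$ has density proportional to $e^{yu}(1-u^2)^{(p-1)/2}$ on $(-1,1)$. Hence $0<\rho<1$ and $\rho'=\operatorname{Var}U>0$.

Next, $p-\psi(y)$ is the mean of $y(1-U)$, whose density is proportional to $e^{-v}\{v(2-v/y)\}^{(p-1)/2}$ on $(0,2y)$. These laws are distinct and increase with $y$ in likelihood ratio order. Their means tend to $0$ as $y\to0$, and to the mean $\beta$ of the Gamma$(\beta)$ law as $y\to\infty$. This gives the monotonicity and the limits of $\psi$.

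The Riccati equation $\rho'=1-\rho^2-2\beta\rho/y$, together with $\rho'>0$, gives
$$\rho(y)\le\frac{\sqrt{y^2+\beta^2}-\beta}y=\frac y{\beta+\sqrt{y^2+\beta^2}}.$$
This implies both upper bounds. The same equation can be written $\psi'=p-1-(1+\rho)\psi$, and $\psi'\le0$ gives the lower bound. □

### Proof of Lemma 3.1

Write $y=z+v$ with $0\le v\le p$. Using $y\rho=\psi-p+y$ and expanding, we find
$$yJ-TL=z\{(p-1)z+p(p+1)-v\}-\psi\,\{2z(z+\beta)-v(2p-v)\}.$$
Drop the nonnegative term $\psi v(2p-v)$. With $S=\sqrt{y^2+\beta^2}$, the upper bound on $\psi$ in Lemma 2.2 then gives
$$\frac{yJ-TL}z\ge2\beta^2-v-\frac{2\beta^2(z+\beta)}{y+S}.$$
Multiply the right side by $y+S$. Since $y+S\le2S$, the result is
$$2\beta^2(S-\beta+v)-v(y+S)\ \ge\ 2(\beta^2-v)(S-\beta)+2\beta(\beta-1)v .$$
This is nonnegative, because $v\le p\le\beta^2$ and $S\ge\beta\ge1$. □

### Bounds on $F(z)/f(z)$

Recall that $s=p/(2m)$, $\varepsilon=1/m$ and $M(s)=\int_0^\infty e^{-sx-x^2/2}dx$. Put $\sigma=s+\varepsilon/2$ and $e(t)=\exp(-\sigma\varepsilon t-\varepsilon^2t^2/2)$, so that $\int_0^\infty e=mM(\sigma)$.

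**Lemma 5.1.** *For all $m$ and $p$,*
$$mM(\sigma)-1\le\sum_{k\ge1}e(k)\le\frac{F(z)}{f(z)}\le mM(s).$$

**Proof.** The first inequality holds because $e$ decreases from $1$.

Let $f_k$ and $F_k$ denote $f$ and $F$ with $p$ replaced by $p+2k$. By (2.2), $(\rho f)'=f-f_1$, so that $F(z)=f_1(z)+F_1(z)$. Iterating, as in the classical Bessel series for the noncentral chi-square distribution function, gives $F(z)\ge\sum_{k\ge1}f_k(z)$. The lower bound in (2.1) equals $\exp\{-\operatorname{arsinh}((\nu+1)/y)\}$, which is at least $e^{-(\nu+1)/y}$. Hence
$$\frac{f_k(z)}{f(z)}=\prod_{j=0}^{k-1}\rho_{p/2+j}(z)\ge\exp\Big\{-\frac{k(k+p+1)}{2z}\Big\}=e(k).$$

Finally, for $y\le z$, (2.2) and Lemma 2.2 give $f'/f\ge p/(2z)+(z-y)/z$. So $f(z-mx)\le f(z)e^{-sx-x^2/2}$ for $0\le x<m$, and integration gives the last inequality. □

### Estimates used in Theorem 3.3

**Lemma 5.2.** *Let $p\ge5$, $0.90\le s\le0.91$ and $u(y)=y/(y+\beta)$. Then*
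$$B\ge2sM(s)-1-0.476\,\varepsilon,\qquad \hat J_u(c)/z\ge s^2-1+0.37\,\varepsilon .$$

**Proof.** Here $\varepsilon=2s/p\le0.364$. With $\{t\}$ denoting the fractional part, the trapezoidal formula reads
$$\sum_{k\ge1}e(k)=mM(\sigma)-\frac12+\frac12\int_0^\infty\{t\}(1-\{t\})\,e''(t)\,dt .$$
Since $\sigma>0.9$, the function $e''=\varepsilon^2\{(\sigma+\varepsilon t)^2-1\}e$ is nonnegative for $\varepsilon t\ge0.1$, and is at least $-0.19\varepsilon^2$ elsewhere. The last term is therefore at least $-0.0024\varepsilon$.

We now combine Lemma 5.1 with three facts:
$$B=2s\varepsilon\frac{F(z)}{f(z)}-\rho(z),\qquad \rho(z)\le1-\frac{\varepsilon(2s+\varepsilon)}{2+2s\varepsilon+\varepsilon^2},\qquad M(\sigma)\ge M(s)-\frac\varepsilon2\{1-sM(s)\}.$$
The first is (2.3) and the second is Lemma 2.2. The third holds because $M$ is convex with $M'=sM-1$. They give
$$B\ge2sM(s)-1-\varepsilon\left[s\{1-sM(s)\}+\frac{\varepsilon(2s^2-1+s\varepsilon)}{2+2s\varepsilon+\varepsilon^2}+0.002\right].$$
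As $sM(s)$ increases and $M(0.9)>0.6917$, the first term in brackets is below $0.344$. The second is at most $0.988\,\varepsilon/(2+1.8\varepsilon+\varepsilon^2)$, which increases on $[0,0.364]$ and is below $0.130$ there. This proves the bound on $B$.

Next, $1-u(c)=\varepsilon A$, where $A=(2s+\varepsilon)/(2+4s\varepsilon+\varepsilon^2)$. Also, $p(p-1)/(2z)=2s^2-s\varepsilon$. Using $1/(2-\varepsilon A)\ge(1+\varepsilon A/2)/2$, we obtain
$$\frac{\hat J_u(c)}z=\frac{2s^2-s\varepsilon}{2-\varepsilon A}-1+\varepsilon A\ge s^2-1+\varepsilon\Big[A\Big(1+\frac{s^2}2-\frac{s\varepsilon}4\Big)-\frac s2\Big].$$
For $s>1/2$, $A$ decreases in $\varepsilon$, so that $A\ge2.164/3.458>0.625$. Moreover, $1+s^2/2-s\varepsilon/4>1.32$. The bracket therefore exceeds $0.625\times1.32-0.455=0.37$. □
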